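# Deviation Bounds for Bayesian Multimodality Image Registration via Linearization and Random Binning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present an elementary proof of the deviation inequality that Zhang and Rangarajan use to relate Bayesian registration to the true mutual information. Their argument applies Hoeffding's inequality to a function that depends on the sample. Their inequality, stated for small $\epsilon$, is false if read without restriction. For i.i.d. pixels, we prove it with the published constants and for every number of pixels, under two provisos: there are at least two configurations of the displacement field, and $\epsilon$ is below a threshold depending only on the numbers of bins and the kernel width. Examples show that neither proviso can be dropped. A three-line argument gives a variant with different constants for every $\epsilon$. We also derive their convergence criterion directly, assuming as they do that the density estimator is consistent.

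## 1 Introduction

Multimodality registration has to align two images without a known law relating their intensities. The usual remedy is to estimate that law from the images themselves, once for each candidate warp, and to score the warp with the estimate. Maximization of mutual information (MI) [5], [10] works this way. So does the Bayesian method of Zhang and Rangarajan [11], whose maximum *a posteriori* (MAP) objective uses a Parzen estimate of the conditional probability as its likelihood.

The main theorem of [11] compares the sample average of the estimated log-likelihood with its average under the true distribution. It states that, with $N$ pixels and $g(N)$ configurations of the displacement field, the largest difference exceeds a given small $\epsilon$ with probability at most $g(N)e^{-2\epsilon^2N/\tau}$, for an explicit $\tau$. The published argument is a union bound followed by Hoeffding's inequality, and it has two gaps: a) the function being averaged is built from the same pixels, so the summands are not independent, and b) for a fixed function with range $\tau$, Hoeffding's inequality gives $\tau^2$ in the exponent rather than $\tau$. As Section 3 shows, no argument can establish the inequality for all $\epsilon$.

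Our approach is to control the dependence on the sample through one number, the total variation distance between the empirical and true distributions. Replacing the sample-dependent function by a fixed one costs only the square of this distance, and counting the cells of a randomly shifted grid bounds the variance of the fixed function. This proves the inequality as printed, for small $\epsilon$ and $g(N)\ge2$ (Theorem 1). The same distance gives an immediate bound with other constants for all $\epsilon$ (Theorem 2). For a consistent estimator it also gives the convergence criterion of [11] (Theorem 3). The only results used without proof are the inequalities of Hoeffding and Bernstein.

The connection between likelihood and information measures in registration is surveyed in [12]. Closest to our subject, Raman and Varshney [7] prove exponential consistency of MI registration for unsmoothed histograms and polynomially many transformations. Concentration of kernel plug-in estimators for continuous densities is proved in [8]. Neither work gives the inequality of [11], and we know of no earlier complete proof or correction of it. Our tools are borrowed. The tail bound (6) is the Bretagnolle–Huber–Carol inequality [9], and linearizing a plug-in statistic is classical. Bounding the mean reciprocal of a smoothed distribution by a count of cells is familiar from kernel regression [2], and the same quantity is studied as a diversity measure in [4]. The randomly shifted grid is the random binning construction of Rahimi and Recht [6].

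## 2 Empirical and expected log-likelihoods: Bounding the difference

### 2.1 The conditional density estimator

Let the two images have $K_1$ and $K_2$ intensity bins. Put $\mathcal X=\{1,\dots,K_1\}\times\{1,\dots,K_2\}$ and $M=K_1K_2$. The first image is fixed. The second is warped by a displacement field $\mathbf u$ from a set $\Lambda$ of $g(N)$ configurations.

As in [11], we assume throughout that for each $\mathbf u$ the binned pairs $(B^{(1)}_i,B^{(2)}_i)$, $i=1,\dots,N$, are i.i.d. We write $P$ for their true distribution and $Q$ for their empirical distribution, suppressing $\mathbf u$. Nothing is assumed about the dependence between different configurations. For a function $\varphi$ on $\mathcal X$, we write $P\varphi=\sum_xP(x)\varphi(x)$.

Let $k(d)=e^{-d^2/2\sigma^2}$ with $\sigma>0$. For any distribution $\mu$ on $\mathcal X$, define

$$S_\mu(a,b)=\sum_{a',b'}\mu(a',b')\,k(a-a')\,k(b-b'),\qquad T_\mu(b)=\sum_{a',b'}\mu(a',b')\,k(b-b').$$

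The estimator of [11, Eqs. (2), (18)], in which the marginal has its own Parzen formula, is

$$\hat{\Pr}(a,b)=\frac{S_Q(a,b)}{\sum_{a',b'}S_Q(a',b')},\qquad \hat{\Pr}(b)=\frac{T_Q(b)}{\sum_{b'}T_Q(b')},\qquad \hat{\Pr}(a|b)=\frac{\hat{\Pr}(a,b)}{\hat{\Pr}(b)}.\tag{1}$$

The deviation to be bounded is

$$D(\mathbf u)=\sum_{a,b}P(a,b)\,[-\log\hat{\Pr}(a|b)]+\frac1N\sum_{i=1}^N\log\hat{\Pr}(B_i^{(1)}|B_i^{(2)}).$$

Put $f_\mu(a,b)=\log[T_\mu(b)/S_\mu(a,b)]$. The normalizing sums in (1) cancel between the two terms of $D$, so

$$D(\mathbf u)=(P-Q)f_Q.\tag{2}$$

If $K_1=1$, then $f_Q=0$ and $D=0$. We therefore assume $K_1\ge2$, and set

$$\tau=\frac{K_1^2+K_2^2}{2\sigma^2}+\log(K_1K_2),\qquad r=\frac{(K_1-1)^2}{2\sigma^2}.$$

Here $\tau$ is the constant of [11]. Bounding the kernels term by term gives, for every $\mu$,

$$e^{-\tau}\le S_\mu\le T_\mu\le1,\qquad 0\le f_\mu\le r<\tau.\tag{3}$$

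### 2.2 Deviation bounds for the log-likelihood

Let $\varphi:\mathcal X\to[0,c]$ be a *fixed* function whose variance under $P$ is at most $v$, and let $y>0$. The inequalities of Hoeffding [3] and Bernstein [1, Ch. 2] state, respectively, that

$$\Pr\big((P-Q)\varphi>y\big)\le e^{-2Ny^2/c^2},\qquad \Pr\big((P-Q)\varphi>y\big)\le e^{-Ny^2/(2v+2cy/3)}.\tag{4}$$

For functions that depend on the sample, we use the total variation distance $\delta=\max_{A\subseteq\mathcal X}[P(A)-Q(A)]$. Every $\varphi$ with values in an interval of length $c$, fixed or not, satisfies

$$|(P-Q)\varphi|\le c\,\delta.\tag{5}$$

Applying Hoeffding's inequality to the indicators of the $2^M$ subsets of $\mathcal X$ gives

$$\Pr(\delta>y)\le2^Me^{-2Ny^2}.\tag{6}$$

Our main question is the following.

*Does the bound of [11] hold with its published constants, although $f_Q$ in (2) is random?*

**Theorem 1:** There is an $\epsilon_0>0$, depending only on $K_1$, $K_2$ and $\sigma$, such that

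$$\Pr\Big(\sup_{\mathbf u\in\Lambda}D(\mathbf u)>\epsilon\Big)\le g(N)\,e^{-2\epsilon^2N/\tau}\tag{7}$$

for all $0<\epsilon\le\epsilon_0$, all $N\ge1$ and all $g(N)\ge2$. If $g(N)=1$, then (7) holds for the same $\epsilon$ once $2\epsilon^2N/\tau\ge\log2$.

**Proof:** We first show that the fixed function $f_P$ satisfies

$$4\operatorname{Var}_P(f_P)\le\tau-\tfrac18,\tag{8}$$

and then replace $f_Q$ by $f_P$.

*i) Counting cells.* Integrating $1/(1-w)\ge4w$ gives $1-w\le e^{-2w^2}$ for $0\le w<1$. Hence $k(d)\ge(1-|d|/2\sigma)_+$.

Cover the plane by a grid of squares of side $2\sigma$, shifted uniformly and independently in each coordinate, and let $C(x)$ be the square containing $x$. Two points with coordinate differences $d_1,d_2$ share a square with probability $\prod_j(1-|d_j|/2\sigma)_+\le k(d_1)k(d_2)$. Thus $S_P(x)\ge\mathbb E\,P(C(x))$, where $\mathbb E$ averages over the shift. Since $e^{f_P}\le1/S_P$, Jensen's inequality gives

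$$Pe^{f_P}\le\mathbb E\sum_{x:\,P(x)>0}\frac{P(x)}{P(C(x))}\le(1+\ell_1)(1+\ell_2),\qquad \ell_j=\frac{K_j-1}{2\sigma}.\tag{9}$$

The last step holds because the sum counts the squares of positive mass, while the right side is the mean number of squares meeting $[1,K_1]\times[1,K_2]$.

*ii) The variance.* For $z\ge0$ we have $1-z+2z^2\le e^z$. Indeed, $(1-z+2z^2)e^{-z}$ has derivative $-(2z-1)(z-2)e^{-z}$, so its maximum is $\max(1,7e^{-2})=1$. Equivalently, $4(z-\frac14)^2\le\frac14+2(e^z-1)$. By (9),

$$4\operatorname{Var}_P(f_P)\le4P\big[(f_P-\tfrac14)^2\big]\le\tfrac14+2(\ell_1+\ell_2+\ell_1\ell_2)\le\tfrac14+\sum_j(2\ell_j+\ell_j^2).$$

Write $\ell_j=\theta_jy_j$ with $\theta_j=1-1/K_j$ and $y_j=K_j/2\sigma$. Then

$$2\ell_j+\ell_j^2\le\theta_j^2+2y_j^2,\qquad \tau=\sum_j(2y_j^2+\log K_j),\qquad \log K_j=-\log(1-\theta_j)\ge\theta_j+\tfrac12\theta_j^2.$$

Since $\frac12\le\theta_1<1$ and $0\le\theta_2<1$, it follows that

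$$\tau-4\operatorname{Var}_P(f_P)\ge\sum_j(\theta_j-\tfrac12\theta_j^2)-\tfrac14\ge\tfrac38-\tfrac14,$$

which is (8).

*iii) Linearization.* By (5), $|S_Q-S_P|\le\delta$ and $|T_Q-T_P|\le\delta$. The logarithm is $e^\tau$-Lipschitz on $[e^{-\tau},1]$, so (3) gives $|f_Q-f_P|\le2e^\tau\delta$. Applying (5) once more, we get

$$|D(\mathbf u)-(P-Q)f_P|\le4e^\tau\delta^2.\tag{10}$$

Let $\epsilon<1$ and $t=2\epsilon^2N/\tau$. If $D(\mathbf u)>\epsilon$, then either $(P-Q)f_P>\epsilon(1-\sqrt\epsilon)$ or $4e^\tau\delta^2>\epsilon^{3/2}$. We bound the first event by Bernstein's inequality with (8), and the second by (6). This gives

$$\Pr(D(\mathbf u)>\epsilon)\le e^{-\alpha t}+2^Me^{-\beta t},\qquad \alpha=\frac{\tau(1-\sqrt\epsilon)^2}{\tau-\frac18+\frac43\tau\epsilon},\qquad \beta=\frac{\tau e^{-\tau}}{4\sqrt\epsilon}.\tag{11}$$

As $\epsilon\to0$, we have $\alpha\to\tau/(\tau-\frac18)>1$ and $\beta\to\infty$. So we can choose $\epsilon_0<1$, depending only on $\tau$ and $M$, such that $\alpha,\beta>1$ and $2^{1-\alpha}+2^{M+1-\beta}\le1$ for all $\epsilon\le\epsilon_0$.

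If $t\ge\log2$, the bound in (11) is then at most $e^{-t}(2^{1-\alpha}+2^{M+1-\beta})\le e^{-t}$, and summing over $\Lambda$ gives (7). If $t<\log2$ and $g(N)\ge2$, the right side of (7) exceeds 1. ∎

A variance bound like (8) cannot be avoided. By (6), (10) and the central limit theorem, for a fixed $P$ the variable $\sqrt N D$ is asymptotically normal with variance $\operatorname{Var}_P(f_P)$. Comparing Gaussian tails shows that (7) itself implies $4\operatorname{Var}_P(f_P)\le\tau$.

The later steps of [11], from Eq. (22) on, use the inequality with $\tau^2$ in place of $\tau$. When there are enough configurations, this form needs neither the variance bound nor small $\epsilon$.

**Theorem 2:** For all $\epsilon>0$, all $N\ge1$ and all $g(N)\ge1$,

$$\Pr\Big(\sup_{\mathbf u\in\Lambda}|D(\mathbf u)|>\epsilon\Big)\le g(N)\,2^Me^{-2\epsilon^2N/r^2}.\tag{12}$$

If $\log_2g(N)\ge Mr^2/(\tau^2-r^2)$, the probability is also at most $g(N)\,e^{-2\epsilon^2N/\tau^2}$.

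**Proof:** By (2), (3) and (5), $|D(\mathbf u)|\le r\delta$. Now (6) and a union bound give (12).

For the second claim, put $t=2\epsilon^2N/\tau^2$. We may assume $t>\log g(N)$, since otherwise the claimed bound is at least 1. Then $2^M\le e^{t(\tau^2-r^2)/r^2}$, that is, $2^Me^{-t\tau^2/r^2}\le e^{-t}$. ∎

### 2.3 Convergence of the risk of the MAP estimate

Let $\lambda\|L\mathbf u\|^2$ be the deformation penalty. The empirical and expected risks of [11] are

$$E_{\rm MAP}(\mathbf u)=-\sum_{a,b}Q(a,b)\log\hat{\Pr}(a|b)+\lambda\|L\mathbf u\|^2,$$

$$E_{\rm MI}(\mathbf u)=-\sum_{a,b}P(a,b)\log P(a|b)+\lambda\|L\mathbf u\|^2.$$

The second is the penalized negative MI, up to a constant independent of $\mathbf u$. Let $\mathbf u_e$ and $\mathbf u_r$ be their respective minimizers.

Let $\eta(\mathbf u)$ be the largest of the errors $|\hat{\Pr}(a,b)-P(a,b)|$ and $|\hat{\Pr}(b)-P(b)|$. In [11] the estimator is assumed to be consistent, and this assumption is applied at $\mathbf u_e$ and $\mathbf u_r$. We make the same assumption.

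**Theorem 3:** Fix $K_1$ and $K_2$, and allow $\sigma$ to depend on $N$. Suppose that $\log g(N)/N\to0$, and that $\eta(\mathbf u_e)$ and $\eta(\mathbf u_r)$ tend to 0 in probability. Then

$$E_{\rm MI}(\mathbf u_e)-E_{\rm MI}(\mathbf u_r)\to0\quad\text{in probability}.$$

If $\sigma\to0$, the hypothesis on $\eta$ follows from the hypothesis on $g$.

**Proof:** By (6) and a union bound, $\max_{\mathbf u}\delta\to0$ in probability.

The function $h(q,s)=q\log s$, with $h(0,0)=0$, is continuous on the compact set $\{(q,s)\in[0,1]^2:q\le Ms\}$, hence uniformly continuous there. This set contains the points $(Q(a,b),\hat{\Pr}(a,b))$, because $Q(a,b)\le S_Q(a,b)\le M\hat{\Pr}(a,b)$. The same holds for the marginals in $b$.

The difference $E_{\rm MAP}-E_{\rm MI}$ is a signed sum of $M+K_2$ terms $h(Q,\hat{\Pr})-h(P,P)$, one for each joint or marginal bin. In each term, the first arguments differ by at most $\delta$ and the second by at most $\eta$. The difference therefore tends to 0 in probability at both $\mathbf u_e$ and $\mathbf u_r$. Since $E_{\rm MAP}(\mathbf u_e)\le E_{\rm MAP}(\mathbf u_r)$,

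$$0\le E_{\rm MI}(\mathbf u_e)-E_{\rm MI}(\mathbf u_r)\le[E_{\rm MI}-E_{\rm MAP}](\mathbf u_e)+[E_{\rm MAP}-E_{\rm MI}](\mathbf u_r),$$

and the first claim follows.

Finally, $S_Q$ and $T_Q$ differ from $Q$ and its marginal by at most $e^{-1/2\sigma^2}$. If $\sigma\to0$, the denominators in (1) tend to 1 uniformly, and $\max_{\mathbf u}\eta\le\max_{\mathbf u}\delta+o(1)$. ∎

The condition on $g$ covers the case $g(N)=N^{N^c}$, $0\le c<1$, singled out in [11]. The proof uses neither $\tau$ nor the two preceding theorems.

## 3 Examples and Results

In this section we show that both provisos of Theorem 1 are needed. We use the parameters of the experiments in [11], namely $K_1=K_2=8$ and $\sigma=0.1$. These give $r=2450$ and $\tau=6400+\log64$. For these values, the second bound of Theorem 2 applies as soon as $g(N)\ge2048$.

Take the second image to be constant, so that every configuration produces the same pairs. Let $P(1,8)=p$ and $P(8,8)=1-p$.

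### 3.1 An example with a rare intensity

Let $p=0.001$. With probability $0.999^N\ge e^{-0.0011N}$, every pair equals $(8,8)$. In that case $f_Q(8,8)=0$ and $f_Q(1,8)=r$, so $D=pr=2.45$.

For $\epsilon=2$, the right side of (7) is $g(N)e^{-8N/\tau}\le g(N)e^{-0.0012N}$. Hence (7) fails whenever $g(N)<e^{0.0001N}$. In particular, it fails for all large $N$ when $\log g(N)/N\to0$. Some upper limit on $\epsilon$ is therefore necessary.

### 3.2 An example with a single configuration

Let $p=\frac12$ and $g(N)=1$, and let $N$ be odd. With $q=Q(1,8)$, Eq. (2) becomes

$$D=\Big(\frac12-q\Big)\log\frac{1-q+qe^{-r}}{q+(1-q)e^{-r}}.$$

Since $q\ne\frac12$, the two factors are nonzero and have the same sign. Thus $D$ takes finitely many values, all positive. For every sufficiently small $\epsilon$, the left side of (7) is 1 and the right side is less than 1. No choice of $\epsilon_0$ can therefore cover a single configuration for all $N$.

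## 4 Conclusion

For i.i.d. pixels, this paper contributes i) a proof of the inequality of Zhang and Rangarajan with its published constants, for small $\epsilon$ and at least two configurations, ii) examples showing that it is false without either restriction, iii) a three-line proof of a variant valid for every $\epsilon$ and iv) a direct derivation of their convergence criterion for a consistent estimator.

We have favored a short proof over a good threshold. The $\epsilon_0$ obtained from (11) is exponentially small in $\tau$, because the Lipschitz estimate behind (10) is crude. Theorem 2 is the bound to use for numerical work. Whether Theorem 1 holds with an absolute constant in place of $\epsilon_0$ is a question we leave open.
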